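# A Tight Approximation Threshold above 2 ln k for Node-Weighted Covering of k Listed Cuts

Claude

*Autonomous unpublished manuscript*

Klein and Ravi showed that the cuts defined by a proper function with $k$ terminals can be covered in a node-weighted graph at $2\ln k$ times the minimum cost. We show that, unless $P=NP$, the constant 2 does not extend to an arbitrary list of $k$ cuts, and we find the constant that replaces it. This constant, $\gamma$, is the infimum of the ratio of expected size to expected height over Poisson branching processes, and $2.2\le\gamma\le2.32$. For every fixed $\varepsilon>0$, approximation within $(\gamma-\varepsilon)\ln k$ is NP-hard even on trees, while $(\gamma+\varepsilon)\ln k$ is achievable in polynomial time on all graphs. With edge weights alone, the constant is 1.

## 1. INTRODUCTION

Many network-design problems ask for a cheap subgraph that meets every cut in a given family. For the families defined by *proper* functions, Goemans and Williamson [8] achieved a factor of two when the costs are on the edges. Klein and Ravi [12, Theorem 5.1] allowed costs on the nodes too and achieved $2\ln k$, where $k$ is the number of terminals. Guha and Khuller [9] lowered the constant to about 1.61, and to about 1.35 for Steiner trees. Nutov [17] obtained a logarithmic ratio for uncrossable families.

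The lower bound in all these cases is inherited from set cover, and now stands at $(1-\varepsilon)\ln k$ [4, 5, 14, 15]. Set cover enters cut covering in two separate ways. One can put weights on the nodes and keep the family simple, as in the Steiner tree problem. One can also keep the weights on the edges and let the family be an arbitrary list of $k$ cuts; the greedy algorithm [3] then achieves $1+\ln k$.

In this paper we allow node weights and an arbitrary list at once. The problem arises, for instance, when each of $k$ failure scenarios splits an existing network in two, and a backup link needs equipment at both ends (compare the bulk-robust model of [1]). We prove that it is strictly harder than set cover, and that even the constant of Klein and Ravi is out of reach unless $P=NP$. We also give an algorithm that matches the lower bound.

To our knowledge, no lower bound beyond that of set cover was known for this problem. A logarithmic upper bound with a larger constant follows easily by splitting an optimal forest into stars, in the spirit of the spider decomposition of [12]. Related problems with stronger lower bounds do not settle the question. Set cover with pairs [11] lacks the structure of cuts, and the group and directed Steiner problems [2, 10] require a connected solution. The families in our lower bound are not required to be proper, so it does not conflict with [9].

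### Preliminaries

Let $G$ be an undirected graph with nonnegative rational costs $c$ on its nodes and edges. For a node set $S$, the *cut* $\Gamma(S)$ is the set of edges between $S$ and its complement. In the *node-weighted cut-cover problem* we are given $G$ and an explicit list of $k\ge2$ nonempty cuts. We seek a subgraph that contains an edge of each cut. The subgraph need not be connected, and it pays once for each of its nodes and edges. We write $OPT$ for the minimum cost.

A *pattern* is a sequence $\beta=(\beta_1,\ldots,\beta_d)$ of positive reals, $d\ge1$. It describes a branching process that starts from one individual and stops at generation $d$. Each member of generation $t-1$ has a Poisson number of children with mean $\beta_t$. Put

$$m_0=1,\qquad m_t=\beta_1\cdots\beta_t,\qquad g_t(z)=1-e^{-\beta_tz},$$

$$q_{j,j}=1,\qquad q_{t,j}=g_{t+1}(q_{t+1,j})\quad(0\le t<j\le d).$$

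Thus $q_{t,j}$ is the probability that a member of generation $t$ has a descendant in generation $j$. The expected size and expected height of the process are

$$N(\beta)=\sum_{t=0}^d m_t,\qquad H(\beta)=\sum_{j=1}^d q_{0,j}.$$

Define

$$\gamma=\inf_\beta\frac{N(\beta)}{H(\beta)}, \tag{1}$$

where the infimum is over patterns of all lengths. Lemma 3.2 shows that $2.2\le\gamma\le2.32$.

**THEOREM 1.1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate node-weighted cut cover with $k$ listed cuts within $(\gamma-\varepsilon)\ln k$. This holds even if $G$ is a tree whose edges have zero cost. In particular, no polynomial-time algorithm has ratio $2.19\ln k$ unless $P=NP$.*

**THEOREM 1.2.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for node-weighted cut cover with $k$ listed cuts whose performance ratio is $(\gamma+\varepsilon)\ln k$.*

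In the language of [12], our hard instances keep the symmetry axiom of proper functions and drop the disjointness axiom. The terminals of a proper function are the minimal node sets whose cuts must be covered. A list of $k$ cuts in a tree gives at most $2k$ such sets, so Theorem 1.1 also holds with their number in place of $k$.

The constant comes from the following trade-off. A connected piece of a solution pays for its top node, which by itself covers nothing. A deep piece spreads this expense over many edges. In the hard instances, however, the edges of one piece tend to cover the same cuts repeatedly. The cost of a piece behaves like the size of a branching process, and its usefulness like the height.

Several of our tools come from earlier work. The reduction uses Feige's partition systems [5], attached to label cover as by Moshkovitz [15]. Composing such reductions along a tree is due to Halperin and Krauthgamer [10], and Krishnaswamy and Sviridenko [13] used a multilevel composition for facility location. Our derandomization follows the splitter method of Naor, Schulman, and Srinivasan [16]. The algorithm adapts the rounding of Garg, Konjevod, and Ravi [7] to a linear program on short paths, as in [6, 18]. The new element is that pieces may start at every level. The bound on all such pieces in Theorem 3.1 is met exactly by a rounding that starts a branching process at every node.

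## 2. THE REDUCTION

We reduce from *label cover*. An instance has a bipartite graph with sides $A$ and $B$, a probability distribution on its edges, and an alphabet $\Sigma$. Each edge $e$ carries a possibly partial map $\pi_e:\Sigma\to\Sigma$. A labeling $\phi$ satisfies $e=(u,b)$, where $u\in A$, if $\pi_e(\phi(u))=\phi(b)$. The *value* of the instance is the largest probability that a labeling satisfies a random edge. We discard edges of probability zero. The size $n$ of the instance bounds the numbers of vertices, edges, and labels.

**THEOREM 2.1** (Dinur and Steurer [4, Corollary 1.4]). *For every constant $a>0$, it is NP-hard to distinguish label-cover instances of value 1 from those of value at most $(\ln n)^{-a}$.*

We take $a=5$. We first describe a gadget, which depends on integers $D,L\ge2$. The elements of $[D]=\{1,\ldots,D\}$ are called *ports*.

**DEFINITION.** A *word* is a sequence $w=((p_1,\sigma_1),\ldots,(p_i,\sigma_i))$ of pairs from $[D]\times\Sigma$, with length $|w|=i$ between 1 and $L$. A *key* is a function $h$ that assigns a port to each nonempty sequence of at most $L$ labels. The key *accepts* $w$ if $h(\sigma_1,\ldots,\sigma_t)=p_t$ for all $t\le i$. It *avoids* a set $W$ of words if it accepts none of them. Let $\alpha(W)$ be the probability that a uniformly random key avoids $W$.

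**DEFINITION.** A set $W$ of words is *consistent* if, among all the prefixes of its words (including the words themselves), distinct prefixes have distinct label sequences.

There are too many keys to use them all. The next lemma selects a small set. Its exponent must be close to 1, since that exponent will multiply $\ln k$.

**LEMMA 2.2.** *Fix $D$, $L$, $C\ge1$, and $0<\delta\le1$. Given a sufficiently large $K\ge|\Sigma|$, one can construct in deterministic time $K^{O(1)}$ a set $\Omega$ of at most $K^{1+\delta}$ keys with the following property. Every consistent $W$ with $|W|\le C\ln K$ and $\alpha(W)\ge1/K$ is avoided by some key in $\Omega$.*

*Proof.* Put $\lambda=\ln K$. We simplify $W$ in three steps, and then give a construction that does not depend on $W$.

First, regard the labels as integers in $[K]$. Only $O(\lambda)$ labels occur in $W$, so the product of their pairwise differences has $O(\lambda^3)$ prime factors. Hence they remain distinct modulo some prime that is at most $\lambda^4$. Such a renaming preserves consistency and $\alpha(W)$. It therefore suffices to construct $K^{1+\delta/2+o(1)}$ keys for the alphabet $\Sigma'=\{0,\ldots,\lfloor\lambda^4\rfloor\}$, and to compose each with reduction modulo each of these primes.

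Second, group the words of $W$ by their first label. Different groups involve disjoint entries of a key, so $\alpha$ is multiplicative over groups. By consistency, all words in a group have the same first pair. Let $\kappa=\lceil2C/\delta\rceil$, and replace each group of more than $\kappa$ words by the single word formed by its first pair. A key that avoids the resulting set $W'$ also avoids $W$. At most $\delta\lambda/2$ groups are replaced, and each now contributes a factor $1-1/D\ge1/e$. Thus $\alpha(W')\ge K^{-1-\delta/2}$.

Third, call a set of words over $\Sigma'$ *small* if it has at most $C\sqrt\lambda+\kappa$ members. Let $s=\lceil\sqrt\lambda\rceil+1$. Scan $\Sigma'$ in order, closing an interval whenever it contains the first labels of at least $C\sqrt\lambda$ words. This gives $s$ intervals, some possibly empty, that divide $W'$ into small sets $W'_1,\ldots,W'_s$. The integers $a_j=\lceil-\ln\alpha(W'_j)\rceil$ satisfy

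$$\sum_{j=1}^s a_j\le(1+\delta/2)\lambda+s\le2\lambda. \tag{2}$$

There are only $\lambda^{O(\sqrt\lambda)}=K^{o(1)}$ small sets. For each integer $0\le a\le2\lambda$, we build a set $\Omega_a$ of keys such that every small set with $\alpha\ge e^{-a}$ is avoided by one of them. Repeatedly choose a key that avoids at least an $e^{-a}$ fraction of those not yet handled. A random key does so in expectation, and the method of conditional expectations finds one. This takes polynomial time, because a key has $\lambda^{O(1)}$ entries and a small set involves $O(\sqrt\lambda)$ of them. We obtain $|\Omega_a|\le\lceil\lambda e^a\rceil$.

Now enumerate all divisions of $\Sigma'$ into $s$ intervals, all nonnegative integers $a_1,\ldots,a_s$ satisfying (2), and all choices $h_j\in\Omega_{a_j}$. For each, form the key that agrees with $h_j$ on the sequences whose first label lies in interval $j$. One of these keys avoids $W'$. Their number is at most $\lambda^{O(s)}e^{(1+\delta/2)\lambda+s}=K^{1+\delta/2+o(1)}$. ■

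We can now describe the instance. Let $L$ be a large constant, and set

$$D=L^2,\qquad K=n^{L^4},\qquad C=4LD^L,\qquad\delta=1/L.$$

Let $\Omega$ be given by Lemma 2.2. For $u\in A$, let $\mu(u)$ be the probability that a random edge has $A$-end $u$.

*The tree.* For $1\le i\le L$, the nodes of $G$ at level $i$ are the sequences

$$((u_1,a_1),\ldots,(u_i,a_i))\in(A\times\Sigma)^i.$$

Such a node costs $\mu(u_1)\cdots\mu(u_i)$. Its parent is obtained by deleting the last pair. The root is the empty sequence. The root and all edges have zero cost.

*Tests.* A *query* is a $D$-tuple of label-cover edges with a common $B$-end. To draw a random query, take the $B$-end $b$ of a random edge, and then draw $D$ independent edges conditioned on ending at $b$. Each of these has the original edge distribution. A *test* $T$ is a sequence of $L$ queries, drawn independently when $T$ is random. Write $e_{t,p}$ for edge $p$ of query $t$.

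Under $T$, the node $((u_t,a_t))_{t\le i}$ *shows* the word $((p_t,\sigma_t))_{t\le i}$ if, for every $t\le i$, the edge $e_{t,p_t}$ has $A$-end $u_t$ and maps $a_t$ to $\sigma_t$. A node may show several words, or none.

*The cuts.* Take a test $T$, a level $2\le i\le L$, and a key $h\in\Omega$. Consider the nodes at level $i$ that show, under $T$, a word accepted by $h$. Let $\Gamma(T,i,h)$ be the set of edges joining these nodes to their parents. Every set of edges of a tree is a cut: classify the nodes by the parity of the number of such edges on their paths to the root. We list all the cuts $\Gamma(T,i,h)$.

For fixed $L$, the construction takes polynomial time. For large $n$,

$$k\le n^{DL}\cdot L\cdot K^{1+1/L}\le K^{1+3/L}. \tag{3}$$

Since edges are free, we identify a solution with its node set $X$.

**LEMMA 2.3.** *If the label-cover instance has value 1, there is a solution of cost $L$.*

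*Proof.* Let $\phi$ satisfy all edges, and let $X$ consist of the nodes with $a_t=\phi(u_t)$ for all $t$. Each of the levels $1,\ldots,L$ contributes cost 1.

Given $(T,i,h)$, let $\sigma_t$ be the label of the $B$-end of query $t$. Put $p_t=h(\sigma_1,\ldots,\sigma_t)$, and let $u_t$ be the $A$-end of $e_{t,p_t}$. The node $((u_t,\phi(u_t)))_{t\le i}$ shows an accepted word. Both it and its parent lie in $X$, so $X$ covers $\Gamma(T,i,h)$. ■

## 3. CLUSTER DECOMPOSITION

In this section we connect the gadget with $\gamma$. We decompose a set of words into connected pieces and compare each piece with a branching process.

**DEFINITION.** The prefixes of the words of $W$, together with the empty sequence, form a rooted tree. The connected components induced by $W$ in this tree are its *clusters*. The *root* of a cluster is its shortest word. For $2\le i\le L$, let $W_i$ be the set of words in $W$ of length $i$ whose parent is also in $W$.

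**THEOREM 3.1.** *Let $\eta=1/(D-1)$. Every consistent set $W$ satisfies*

$$\sum_{i=2}^L\ln\frac1{\alpha(W_i)}\ \le\ \frac1\gamma\sum_{w\in W}\eta^{|w|}.$$

*Proof.* Choose a random key $h$. Call a prefix $((p_1,\sigma_1),\ldots,(p_t,\sigma_t))$ *open* if $h(\sigma_1,\ldots,\sigma_t)=p_t$. By consistency, the nonempty prefixes are open independently, each with probability $1/D$. A word is accepted exactly when all its nonempty prefixes are open.

Fix $i$. For a prefix $w$ with $|w|\le i$, let $r(w)$ be the probability that some downward path from $w$ to a word of $W_i$ is open, ignoring the state of $w$ itself. Then $\alpha(W_i)=1-r(\emptyset)$. Below, $w'$ ranges over the children of $w$. Since $1-z/D\ge e^{-\eta z}$ for $0\le z\le1$, we have

$$1-r(w)=\prod_{w'}\Bigl(1-\frac{r(w')}{D}\Bigr)\ge\exp\Bigl(-\eta\sum_{w'}r(w')\Bigr)\qquad(|w|<i). \tag{4}$$

Define $Q_i(w)=0$ for $w\notin W$. For $w\in W$, define $Q_i(w)=1$ if $|w|=i$, and

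$$Q_i(w)=1-\exp\Bigl(-\eta\sum_{w'}Q_i(w')\Bigr)\qquad\text{if }|w|<i.$$

This quantity depends only on the cluster of $w$. To account for the other clusters, put

$$Z_i(w)=\sum_\rho\eta^{|\rho|-|w|}Q_i(\rho),$$

where $\rho$ ranges over the cluster roots that properly extend $w$ and have length less than $i$.

We prove that $r(w)\le Q_i(w)+Z_i(w)$ by induction from length $i$ toward the root. For $|w|=i$ this is immediate. Three cases remain.

1. Suppose $w\in W$ and $|w|<i$. No child of $w$ is a cluster root, so $Z_i(w)=\eta\sum_{w'}Z_i(w')$. Apply (4) and the inequality $1-e^{-y-z}\le(1-e^{-y})+z$ for $y,z\ge0$.
2. Suppose $w\notin W$ and $|w|=i-1$. No child of $w$ lies in $W_i$, so $r(w)=0$.
3. Suppose $w\notin W$ and $|w|<i-1$. Every child in $W$ is a cluster root, so $Z_i(w)=\eta\sum_{w'}(Q_i(w')+Z_i(w'))$. By (4), $1-r(w)\ge e^{-Z_i(w)}$, and hence $r(w)\le Z_i(w)$.

The empty sequence falls under the third case, which gives $\alpha(W_i)\ge e^{-Z_i(\emptyset)}$. Summing over $i$, we obtain

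$$\sum_{i=2}^L\ln\frac1{\alpha(W_i)}\le\sum_{\text{cluster roots }\rho}\eta^{|\rho|}\sum_{i=|\rho|+1}^LQ_i(\rho). \tag{5}$$

Consider a cluster with root $\rho$ and depth $d$. We have $Q_i(\rho)=0$ for $i>|\rho|+d$, so we may assume $d\ge1$. Let $n_t$ be the number of its words at depth $t$. Define a pattern by $\beta_t=\eta n_t/n_{t-1}$, so that $m_t=\eta^tn_t$.

Fix $1\le j\le d$, and let $\bar Q_t$ be the average of $Q_{|\rho|+j}$ over depth $t$ of the cluster. Then $\bar Q_j=1$. Concavity of $1-e^{-z}$ gives $\bar Q_t\le g_{t+1}(\bar Q_{t+1})$ for $t<j$. Thus $Q_{|\rho|+j}(\rho)\le q_{0,j}$. The contribution of the cluster to (5) is therefore at most

$$\eta^{|\rho|}H(\beta)\le\frac{\eta^{|\rho|}N(\beta)}{\gamma}=\frac1\gamma\sum_{w\text{ in the cluster}}\eta^{|w|}.$$

The clusters partition $W$, so the theorem follows. ■

**LEMMA 3.2.** $2.2\le\gamma\le2.32$.

*Proof.* Fix a pattern. For $z>0$,

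$$\frac1{1-e^{-z}}=\frac12+\frac12\coth\frac z2\ge\frac12+\frac1z.$$

Applying this to the recurrence for $q_{t,j}$ gives

$$\frac1{m_tq_{t,j}}\ge\frac1{2m_t}+\frac1{m_{t+1}q_{t+1,j}}\qquad(t<j).$$

For $1\le j\le d+1$, define $s_j$ by $1/s_j=\sum_{t<j}1/(2m_t)$. Then $s_1=2$, and summation gives $1/q_{0,j}\ge1/s_j+1/m_j$. Writing $z=m_j/s_j$, we have

$$q_{0,j}\le\frac{s_jz}{1+z},\qquad s_j-s_{j+1}=\frac{s_j}{2z+1}.$$

We claim that

$$\tfrac{11}5\,q_{0,j}\le m_j+\tfrac12(s_j-s_{j+1}). \tag{6}$$

After substituting and clearing denominators, it suffices to show that $20z^3-14z^2-7z+5\ge0$ for $z>0$. Each coefficient of this polynomial is at least the corresponding coefficient of $(z-0.647)^2(20z+11.88)$, which proves the claim. Summing (6) over $j$ gives $\frac{11}5H(\beta)\le N(\beta)$.

For the upper bound, take $d=8$, $\beta_1=1.15$, and $\beta_2=\cdots=\beta_8=0.55$. Then $N(\beta)<3.535$. The numbers $q_{0,1},\ldots,q_{0,8}$ exceed

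$$0.683,\ \ 0.385,\ \ 0.212,\ \ 0.116,\ \ 0.064,\ \ 0.035,\ \ 0.019,\ \ 0.010,$$

respectively. Hence $\gamma<3.535/1.524<2.32$. ■

## 4. THE LOWER BOUND

We now analyze the reduction when the label-cover value is at most $(\ln n)^{-5}$. Throughout, $L$ is fixed and $n$ is large. For a node set $X$ and a test $T$, let $W(T)$ be the set of words shown under $T$ by nodes of $X$. Put

$$\omega(T)=\sum_{w\in W(T)}D^{-|w|}.$$

**LEMMA 4.1.** *Suppose the value is at most $(\ln n)^{-5}$ and $c(X)\le3L\ln K$. Then there is a test $T$ such that $W(T)$ is consistent and $\omega(T)\le(1+o(1))\,c(X)$.*

Informally, a cheap solution offers only a few labels for each vertex. If two offers often agreed on a query, they would yield a good labeling.

*Proof.* Choose $T$ at random, and consider a node at level $i$. For each sequence of $i$ ports, the node shows at most one word with those ports. It does so with probability at most $\mu(u_1)\cdots\mu(u_i)$, which is its cost. There are $D^i$ port sequences, so $\mathbf E\,\omega(T)\le c(X)$. It remains to show that $W(T)$ is consistent with probability $1-o(1)$.

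Fix a position $t$. For $u\in A$, define a list $\Lambda(u)$ as follows. A label $a$ belongs to it if $(u,a)$ is pair $t$ of some node of $X$, each of whose other vertices $u_{t'}$ is the $A$-end of an edge of query $t'$. The lists do not depend on query $t$. A vertex $u_{t'}$ occurs in query $t'$ with probability at most $D\mu(u_{t'})$. By independence of the queries,

$$\mathbf E\sum_{u\in A}\mu(u)|\Lambda(u)|\le D^Lc(X)=O(\ln n).$$

Let $\ell=(\ln n)^2$. By Markov's inequality, the $A$-ends of all $D$ edges of query $t$ have lists of size at most $\ell$, except with probability $O(1/\ln n)$.

Now fix all the other queries, and fix ports $p\ne p'$. Say that $p$ and $p'$ *collide* if the $A$-ends of $e_{t,p}$ and $e_{t,p'}$ have lists of size at most $\ell$ that contain labels $a$ and $a'$, respectively, with $\pi_{e_{t,p}}(a)=\pi_{e_{t,p'}}(a')$.

To bound the probability of a collision, label each $u\in A$ by a random member of its list. Independently, for each $b\in B$, draw an edge $e'$ conditioned on ending at $b$, draw a random member $a'$ of the list at its $A$-end, and label $b$ by $\pi_{e'}(a')$. Use arbitrary labels where these rules are undefined. A random edge is then satisfied with probability at least $\ell^{-2}$ times the collision probability. Thus the collision probability is at most $\ell^2(\ln n)^{-5}=1/\ln n$.

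If $W(T)$ is inconsistent, then two of its words have, at some position $t$, the same label and different ports. At that position, either one of the lists has size greater than $\ell$ or two ports collide. A union bound over the constantly many positions and ports completes the proof. ■

*Proof of Theorem 1.1.* If a listed cut is empty, Lemma 2.3 shows that the value is not 1. So assume that all cuts are nonempty. We claim that if the value is at most $(\ln n)^{-5}$, then every solution $X$ satisfies

$$c(X)\ge\gamma L(1-1/L)^3\ln K. \tag{7}$$

Since $\gamma<3$, we may assume $c(X)\le3L\ln K$. Take $T$ from Lemma 4.1, and put $W=W(T)$. Then $|W|\le D^L\omega(T)\le C\ln K$.

Fix $2\le i\le L$ and $h\in\Omega$. Because $X$ covers $\Gamma(T,i,h)$, it contains a node at level $i$ that shows a word accepted by $h$, and it contains the parent of that node. The parent shows the parent word. Hence $h$ accepts a word of $W_i$.

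Thus no key in $\Omega$ avoids $W_i$. The set $W_i$ is consistent and has at most $C\ln K$ words, so Lemma 2.2 gives $\alpha(W_i)<1/K$. By Theorem 3.1,

$$(L-1)\ln K<\frac1\gamma\sum_{w\in W}(D-1)^{-|w|}\le\frac{\omega(T)}{\gamma(1-1/D)^L}\le\frac{(1+o(1))\,c(X)}{\gamma(1-1/L)}.$$

This proves (7) for large $n$.

If the value is 1, then by Lemma 2.3 and (3), an algorithm of ratio $(\gamma-\varepsilon)\ln k$ returns a solution of cost at most $(\gamma-\varepsilon)L(1+3/L)\ln K$. For a sufficiently large constant $L$, this is less than the right side of (7). The algorithm would therefore distinguish the two cases of Theorem 2.1. ■

## 5. A MATCHING ALGORITHM

In this section we prove Theorem 1.2, which shows that the constant in Theorem 1.1 cannot be raised. Fix a rational pattern $\beta$ of length $d$ with $N(\beta)/H(\beta)\le\gamma+\varepsilon/2$.

Replace each edge of $G$ by two opposite arcs, each having the cost of the edge and belonging to the same cuts. Add a directed path $z_1\to\cdots\to z_d$, and an arc from $z_d$ to every node of $G$. The added nodes and arcs have zero cost, and the added arcs belong to no cut. A *route* is a simple directed path with at most $d$ arcs; a single node is a route.

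Our linear program has a variable $x(P)\in[0,1]$ for each route $P$. For each listed cut $\Gamma$, it also has a probability distribution $y^\Gamma$ on the routes with exactly $d$ arcs whose last arc lies in $\Gamma$. It minimizes

$$\sum_vc(v)x(v)+\sum_{\text{arcs }uv}c(uv)x(uv)$$

subject to

$$x(Pv)\le x(P)\qquad\text{for each route }Pv\text{ with at least one arc}, \tag{8}$$

$$\sum_{u:\ uP\text{ is a route}}x(uP)\le x(P)\qquad\text{for each route }P, \tag{9}$$

$$\Pr_{R\sim y^\Gamma}[P\text{ is a subpath of }R]\le x(P)\qquad\text{for each route }P\text{ and cut }\Gamma. \tag{10}$$

The program has polynomial size, and its value is at most $OPT$. To see the latter, take a spanning forest of an optimal solution; it meets the same cuts. Root its trees and attach them to $z_d$, obtaining an arborescence rooted at $z_1$. Let $x$ indicate the routes of this arborescence. For each cut, choose an arc of the arborescence in that cut, and concentrate $y^\Gamma$ on the $d$-arc route of the arborescence that ends with it.

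We round an optimal solution of the program. Choose a rational $\tau$ with

$$\frac{\ln k}{H(\beta)}\le\tau\le\frac{\ln k}{H(\beta)}+1,$$

and let $M=\lceil\max(\tau,\beta_1,\ldots,\beta_d)\rceil$. We build a forest of *particles*, each carrying a route and an independent coin.

- For each node $v$ with $x(v)>0$, there are $M$ root particles with route $v$. Their coins show heads with probability $\tau x(v)/M$.
- A particle whose route $P$ has $t<d$ arcs has $M$ children for each route $Pv$ with $x(Pv)>0$. Their coins show heads with probability $\beta_{t+1}x(Pv)/(Mx(P))$.

These are probabilities by (8), and the forest has polynomial size. A particle is *alive* if it and all its ancestors show heads. Each live particle buys the last node and last arc of its route, insofar as they belong to $G$. The purchases form a subgraph, since the tail of an arc is bought by the parent particle. Finally, for each cut still uncovered, we buy an edge of that cut with its two ends, as cheaply as possible. Each such repair costs at most $OPT$.

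**LEMMA 5.1.** *The expected cost of the particles' purchases, counted with multiplicity, is at most $\tau N(\beta)\,OPT$.*

*Proof.* If $P$ has $t$ arcs, the expected number of live particles with route $P$ is $\tau m_tx(P)$. By repeated use of (9), the routes with $t$ arcs that end at $v$ have total value at most $x(v)$. Likewise, those that end with the arc $uv$ have total value at most $x(uv)$. Generation $t$ thus has expected cost at most $\tau m_t\,OPT$. ■

**LEMMA 5.2.** *The particles leave any given listed cut uncovered with probability at most $e^{-\tau H(\beta)}\le1/k$.*

*Proof.* Fix the cut $\Gamma$, and draw $R$ from $y^\Gamma$. Let $P$ be a route with $t$ arcs. For $\max(t,1)\le j\le d$, let $y_j(P)$ be the probability that the route formed by the last $j$ arcs of $R$ begins with $P$. Since $R$ is simple, these events are disjoint for different $j$. Using (10), we obtain

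$$\sum_jy_j(P)\le x(P),\qquad y_j(P)=\sum_vy_j(Pv)\quad\text{for }j>t. \tag{11}$$

Let $f(P)$ be the probability that a particle with route $P$, or one of its descendants, buys an edge of $\Gamma$, given that the particle is alive. Put $f(P)=0$ if $x(P)=0$. We show by downward induction on $t$ that

$$x(P)f(P)\ge\sum_{j=\max(t,1)}^dy_j(P)\,q_{t,j}. \tag{12}$$

If $x(P)=0$, or if the last arc of $P$ lies in $\Gamma$, this follows from (11). Otherwise the term $j=t$ is zero or absent, which settles the case $t=d$. For $t<d$, independence of the children, the induction hypothesis, and (11) give

$$f(P)\ge g_{t+1}\Bigl(\sum_v\frac{x(Pv)f(Pv)}{x(P)}\Bigr)\ge g_{t+1}\Bigl(\sum_{j>t}\frac{y_j(P)}{x(P)}\,q_{t+1,j}\Bigr).$$

The weights $y_j(P)/x(P)$ sum to at most 1, and $g_{t+1}$ is concave with $g_{t+1}(0)=0$. The last expression is therefore at least $\sum_{j>t}y_j(P)q_{t,j}/x(P)$. This proves (12).

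For each $j$ we have $\sum_vy_j(v)=1$. Hence (12) gives $\sum_vx(v)f(v)\ge H(\beta)$. The trees of different root particles are independent, so $\Gamma$ is missed with probability at most $\exp(-\tau\sum_vx(v)f(v))\le e^{-\tau H(\beta)}$. ■

*Proof of Theorem 1.2.* By the two lemmas, the purchases and repairs, counted with multiplicity, have expected cost at most

$$(\tau N(\beta)+1)\,OPT\le\bigl((\gamma+\varepsilon/2)\ln k+N(\beta)+1\bigr)\,OPT.$$

After any of the coins have been fixed, the conditional expectation can be computed exactly in polynomial time. The probability that a particle is alive is a product along its ancestors, and the probability that a cut is missed is found by one bottom-up pass over the forest. We may therefore fix the coins one at a time without increasing the expectation.

The resulting ratio is at most $(\gamma+\varepsilon)\ln k$ once $k$ exceeds a constant depending on $\varepsilon$. For smaller $k$, we find an optimal solution by trying all choices of one edge from each cut. ■

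## 6. CONCLUSIONS AND OPEN PROBLEMS

Assuming $P\ne NP$, we have determined the leading constant for covering $k$ listed cuts in a node-weighted graph. It exceeds the constant that Klein and Ravi obtained for proper functions, so some restriction on the family is necessary for their guarantee. Patterns of length one, which correspond to buying stars, give only $\min_{b>0}(1+b)/(1-e^{-b})\approx3.146$ in (1).

The extra hardness depends on the variation in node costs. Suppose all nodes have the same cost, and fix an integer $s$. Any tree with at least $s$ edges splits into edge-disjoint subtrees with between $s$ and $3s$ edges each. Paying for these subtrees separately increases its cost by a factor of at most $1+1/s$. Greedy set cover [3] over all subtrees with at most $3s$ edges therefore has ratio $(1+1/s)(1+\ln k)$. It would be interesting to know how quickly the constant rises from 1 to $\gamma$ as more distinct node costs are allowed.

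We do not know a closed form for $\gamma$. We also do not know whether the ratio $(\gamma+\varepsilon)\ln k$ can be achieved in a running time whose exponent is independent of $\varepsilon$.
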